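# A phase transition for higher-order error bounds of randomly perturbed difference functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study error bounds with dimension-free constants for systems $b_i\|x\|^p-h_i(x)-Z_i(x)\le0$, $i=1,\dots,k$, in $\mathbb R^n$, as $n\to\infty$. The integers $p\ge3$, $k\ge1$ and the nonzero vector $b\ge0$ are fixed, the $h_i$ are convex, and the $Z_i$ are independent centered Gaussian forms with covariance $\langle x,y\rangle^p/n$. If $\|b\|<\beta_c=2\sqrt{(p-1)/p}$, then with probability tending to one, a single explicit global error bound holds for all convex $h_i$ at once. For $h=0$ we compute the limit of the best error bound on the unit sphere. Below $\beta_c$, the least dimension-free order is $2$, with best constant $p(\beta_c-\|b\|)/2$. The least order whose limiting constant stays bounded away from zero as $\|b\|\uparrow\beta_c$ is $10$, for every $p$. Strictly between $\beta_c$ and the feasibility threshold, no order admits a dimension-free constant.

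**MSC:** 49J52; 90C31; 60G15

**Keywords:** Error bound; Difference function; Random polynomial; Phase transition

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^k$ be continuous, and suppose that
$$S=\{x\in\mathbb R^n\mid f_i(x)\le0,\ i=1,\dots,k\}\ne\emptyset .$$
An error bound of order $\lambda>0$ with constant $\tau>0$ on a set $D$ is an inequality
$$\tau\, d(x,S)^\lambda\le\|[f(x)]_+\|,\qquad\forall x\in D, \tag{1.1}$$
where the norms are Euclidean and the positive part is taken componentwise.

Since Hoffman [1], such inequalities have been a basic tool for convergence rates and perturbation estimates; see [2]. For differences of convex (DC) functions, the case $\lambda=1$ was treated in [3, 4]. Huang and Xia [5] obtained higher orders with computable constants. Their Theorem 3.3 gives a global bound of order $\lambda$ for $g-h$, where $g$ is $\lambda$-order strongly convex and $h$ is convex, under a condition relating each infeasible point to a boundary point of $S$.

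In large problems, (1.1) is useful only if neither $\lambda$ nor $\tau$ deteriorates with $n$. The general theory does not say when this happens. For polynomial systems, the guaranteed orders are exponential in $n$ [6], and this is unavoidable in the worst case [7]. Generic systems satisfy a constraint qualification [8] and hence have order one locally, but this gives no control of $\tau$.

We determine the dimension-free orders for a random version of the setting of [5, Theorem 3.3]. Consider the DC functions
$$f_i(x)=b_i\|x\|^p-h_i(x)-Z_i(x),\qquad i=1,\dots,k, \tag{1.2}$$
where $p\ge3$, $k$ and $b\in\mathbb R^k_+\setminus\{0\}$ are fixed, the $h_i$ are convex, and the $Z_i$ are the independent Gaussian forms defined in Sect. 2. Put $\beta=\|b\|$ and $\beta_c=2\sqrt{(p-1)/p}$. As $n\to\infty$, we prove the following.

* If $\beta<\beta_c$, then with probability tending to one, an explicit global error bound holds for all convex $h_i$ simultaneously (Theorem 3.1). No smoothness of $h$ and no condition involving $S$ are needed.
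* For $h=0$ and $D$ the unit sphere, the best constant of order $2$ tends to $p(\beta_c-\beta)/2$ when $\beta<\beta_c$, and the best constant of every lower order tends to zero. Order $10$ is the least whose limiting constant stays bounded away from zero as $\beta\uparrow\beta_c$. For $\beta$ strictly between $\beta_c$ and the feasibility threshold, the best constants of all orders tend to zero (Theorem 3.3).

The second statement rests on an exact limit formula for the smallest residual at a prescribed distance from $S$ (Theorem 3.2).

Our tools come from spherical spin glasses. The number $\beta_c$ is the threshold energy in the count of critical points by Auffinger, Ben Arous and Černý [9]. Uniform Hessian estimates were used for optimization by Subag [10] and for random equations by Montanari and Subag [11], and our argument at small distances is close to theirs. The device of averaging over nearly orthogonal points to obtain uniformity is due to Subag [12]. We quote theorems of Chen and Sen [13], Huang and Sellke [14] and Subag [15], and our use of typical critical points follows [14, 15]. The energy profile around a typical local extremum is known in physics as the zero-temperature Franz–Parisi potential [16, 17]. Our contribution is to show that this profile gives an error bound at all points, at all distances and for all convex $h$, and to derive the optimal orders and constants from it.

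Section 2 fixes the model and states the quoted results. Section 3 contains the theorems and their proofs.

## 2 Preliminaries

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. Define
$$Z_i(x)=n^{-1/2}\sum_{j_1,\dots,j_p=1}^n a^{(i)}_{j_1\dots j_p}x_{j_1}\cdots x_{j_p},$$
with independent standard normal coefficients, so that $\mathbb E Z_i(x)Z_i(y)=\langle x,y\rangle^p/n$. For a unit vector $\nu\in\mathbb R^k$, the form $Z_\nu=\langle\nu,Z\rangle$ has the law of $Z_1$ and is independent of $Z-Z_\nu\nu$. We write *w.h.p.* for "with probability tending to one as $n\to\infty$".

We call $h:\mathbb R^n\to\mathbb R^k$ convex if its components are convex. For $f$ in (1.2), put
$$S_h=\{x\mid f(x)\le0\},\qquad \rho_h(x)=\|[f(x)]_+\|.$$
If $c>0$ and $h^c(x)=c^{-p}h(cx)$, then
$$S_{h^c}=c^{-1}S_h,\qquad \rho_{h^c}(x)=c^{-p}\rho_h(cx). \tag{2.1}$$
Throughout,
$$\sigma=\sqrt{p(p-1)},\qquad \beta_c=\frac{2\sigma}p,\qquad \tau_*=\frac p2(\beta_c-\beta),\qquad \kappa=\frac{\sigma p^2(p-2)^2}{23040}.$$

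An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies [18]
$$\mathbb P(|F-\operatorname{med}F|\ge u)\le2e^{-u^2/(2L^2)},\qquad \mathbb Ee^{2F}\le e^{2\mathbb EF+2L^2}. \tag{2.2}$$
An affine function with variance at most $L^2$ is $L$-Lipschitz, and maxima and minima preserve this property.

There is $C=C(p,k)$ such that w.h.p.
$$\|D^jZ(x)\|\le C\qquad(\|x\|\le1,\ 0\le j\le3), \tag{2.3}$$
in operator norm. Indeed, the norm of the $p$-linear form defining $Z_i$ is at most twice its maximum absolute value on $p$-tuples from a $1/(2p)$-net of $\mathbb S$. There are $e^{O(n)}$ such tuples, and each value has variance $1/n$.

Let $x=au$ with $u\in\mathbb S$ and $a\ge0$. For $w\perp u$ put
$$R_x(w)=Z(x+w)-Z(x)-DZ(x)w.$$
After a rotation taking $u$ to the first coordinate vector, the terms of different degrees in $w$ involve disjoint sets of coefficients. Hence $R_x$ is independent of $(Z(x),DZ(x))$. For $t\ge0$, the components of $v\mapsto R_x(tv)$ are independent, with covariance $\xi_{a,t}(\langle v,v'\rangle)/n$, where
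$$\xi_{a,t}(q)=(a^2+t^2q)^p-a^{2p}-pa^{2p-2}t^2q .$$
In particular, for $x\in\mathbb S$,
$$\nabla^2Z_\nu(x)|_{x^\perp}=\sigma\sqrt{(n-1)/n}\;X. \tag{2.4}$$
Here $X$ is a matrix of size $n-1$ from the Gaussian orthogonal ensemble, normalized so that its empirical spectral measure tends to the semicircle law $\mu$ on $[-2,2]$. This measure lies outside any fixed weak neighborhood of $\mu$ with probability at most $e^{-cn^2}$, for some $c>0$ and all large $n$ [19].

Let $\mathcal C_s$ be the set of positive, continuous, concave, nonincreasing functions on $[0,s]$.

**Lemma 2.1** *Let $\xi\neq0$ be a polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$. Let $H_N$ be the centered Gaussian polynomial on the unit sphere of $\mathbb R^N$ with covariance $\xi(\langle v,v'\rangle)/N$, and put*
$$Q(\xi)=\frac12\inf_{\varphi\in\mathcal C_1}\int_0^1\Big(\xi''(q)\varphi(q)+\frac1{\varphi(q)}\Big)dq .$$

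(a) *$\max H_N\to Q(\xi)$ in probability as $N\to\infty$.*

(b) *For fixed $K\in\mathbb N$ and $\eta>0$, with probability tending to one there are unit vectors $v_1,\dots,v_K$ such that $H_N(v_j)\ge Q(\xi)-\eta$ for all $j$ and $|\langle v_j,v_l\rangle|\le\eta$ for $j\ne l$.*

Part (a) is [13, Theorem 1], in the form given in [14, Theorem 2.1]. Part (b) is contained in [14, Corollary 1.7 and Remark 1.8].

For $a,t\ge0$ define
$$M(a,t)=\frac12\inf_{\varphi\in\mathcal C_1}\int_0^1\Big(\sigma^2t^4(a^2+t^2q)^{p-2}\varphi(q)+\frac1{\varphi(q)}\Big)dq,$$
$$\Delta(a,t)=(a^2+t^2)^{p/2}-a^p,\qquad \Gamma=M-\beta_c\Delta,$$
$$\Psi=M-\beta\Delta=(\beta_c-\beta)\Delta+\Gamma. \tag{2.5}$$
Thus $M(a,t)=Q(\xi_{a,t})$ for $t>0$, and $M(a,0)=0$. The number $\beta_0=M(0,1)$ is the limit of $\max_{\mathbb S}Z_1$, and $\beta_0>\beta_c$ [9]. A finite net of unit vectors $\nu\in\mathbb R^k$ gives
$$\max_{x\in\mathbb S}\|Z(x)\|\to\beta_0\quad\text{in probability}. \tag{2.6}$$

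Finally, let $N(I)$ be the number of critical points of $Z_1|_{\mathbb S}$ with values in $I$, and put
$$\Lambda(z)=\int\log|y-z|\,d\mu(y),\qquad \Theta(u)=\frac{1+\log(p-1)-u^2}2+\Lambda\Big(u\sqrt{\tfrac p{p-1}}\Big).$$
The function $\Theta$ is even and strictly increasing on $(-\infty,0]$.

**Lemma 2.2** ([9, Theorem 2.8]; [15, Theorems 3 and 10]) *For $u<0$ we have $\mathbb EN((-\infty,u))=e^{n\Theta(u)+o(n)}$. For $-\beta_0<u<0$ we also have $\mathbb E\big[N((-\infty,u))^2\big]=e^{2n\Theta(u)+o(n)}$.*

We also use the Kac–Rice formula for a single form; see [14, (2.13)] and [15, Lemma 9]. Let $B_x$ be a rotation-invariant open condition on $R_x$. The expected number of critical points $x\in\mathbb S$ that have value in $I$ and satisfy $B_x$ equals
$$C_n\int_I\mathbb E\big[|\det(X-\theta_nu\,\mathrm{Id})|\,\mathbf 1_{B_{x_0}}\big]e^{-nu^2/2}\,du. \tag{2.7}$$
Here $x_0\in\mathbb S$ is fixed, $X$ is given by (2.4) at $x_0$, $\theta_n\to\sqrt{p/(p-1)}$, and $n^{-1}\log C_n\to(1+\log(p-1))/2$.

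## 3 Main results

We begin with the deterministic calculation that produces the order ten.

**Lemma 3.1** *The functions $M$ and $\Gamma$ are continuous and positively homogeneous of degree $p$ on $\mathbb R_+^2$, and $\Gamma(a,\cdot)$ is nondecreasing. Moreover,*
$$\Gamma(1,t)=\kappa t^{10}\big(1+O(t^2)\big)\qquad(t\to0), \tag{3.1}$$
*and there is $c_p>0$ such that*
$$\Gamma(a,t)\ge c_p\,t^{10}(a^2+t^2)^{(p-10)/2}\qquad(a\ge0,\ t>0). \tag{3.2}$$

*Proof* Rescaling $\varphi$ shows that $M$ is homogeneous. It is nondecreasing in both variables and, as an infimum of continuous functions, upper semicontinuous. If $(a',t')\to(a,t)$ and $0<c<1$, then eventually $(a',t')\ge c(a,t)$, and so $M(a',t')\ge c^pM(a,t)$. Hence $M$ is continuous.

Let $a,t>0$, $s=t^2$, $\alpha=(p-2)/2$ and $\varphi_0(u)=(a^2+u)^{-\alpha}$. Replacing $\varphi$ by $u\mapsto\sigma s\varphi(u/s)$ gives
$$M(a,t)=\frac\sigma2\inf_{\varphi\in\mathcal C_s}\int_0^s\Big(\frac\varphi{\varphi_0^2}+\frac1\varphi\Big)du .$$
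Since $\sigma\int_0^s\varphi_0^{-1}du=\beta_c\Delta(a,t)$, we obtain
$$\Gamma(a,t)=\frac\sigma2\inf_{\varphi\in\mathcal C_s}J(\varphi),\qquad J(\varphi)=\int_0^s\frac{(\varphi-\varphi_0)^2}{\varphi\,\varphi_0^2}\,du .$$
Restricting $\varphi$ to a shorter interval proves monotonicity in $t$. The case $a=0$ follows by continuity.

Now take $a=1$, and put
$$A=\frac{\alpha(\alpha+1)}2=\frac{p(p-2)}8,\qquad B(u)=\frac{u^2(s-u)^2}{12},\qquad P=B''=u^2-su+\frac{s^2}6 .$$
Then $\int_0^sB=s^5/360$ and $\int_0^sP^2=s^5/180$.

Since $\varphi_0\le1$, replacing $\varphi$ by $\min\{\varphi,1\}\in\mathcal C_s$ does not increase $J$. So assume $\varphi\le1$. Both $B$ and $B'$ vanish at $0$ and $s$. Integration by parts therefore gives $\int\varphi P\le0$, by concavity, and
$$\int_0^s\varphi_0P=\int_0^s\varphi_0''B\ge\frac{As^5}{180}(1+s)^{-\alpha-2}.$$
By the Cauchy–Schwarz inequality,
$$\Big(\int_0^s(\varphi_0-\varphi)P\Big)^2\le J(\varphi)\int_0^s\varphi\,\varphi_0^2P^2\le J(\varphi)\frac{s^5}{180}.$$
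As $\kappa=\sigma A^2/360$, it follows that
$$\Gamma(1,t)\ge\kappa\, t^{10}(1+t^2)^{-p-2}. \tag{3.3}$$

Conversely, for small $s$ the affine function $\varphi(u)=1-\alpha u+A(su-s^2/6)$ belongs to $\mathcal C_s$. It satisfies $\varphi_0-\varphi=AP+O(s^3)$, so $J(\varphi)=A^2s^5/180+O(s^6)$. This proves (3.1).

On the arc $a^2+t^2=1$, $a\geq0$, $t>0$, the function $\Gamma(a,t)/t^{10}$ is continuous. It is positive by (3.3) and $\Gamma(0,1)=\beta_0-\beta_c>0$, and it tends to $\kappa$ as $t\to0$. This proves (3.2). $\square$

The next two lemmas provide directions in which $Z$ increases, first for infinitesimal steps and then for steps of fixed length.

**Lemma 3.2** *Let $\eta>0$. W.h.p., for every $y\ne0$ and every unit $\nu\in\mathbb R^k$, there is a subspace of dimension $2k+2$ on which*
$$\tfrac12\nabla^2Z_\nu(y)[v,v]\ge(\sigma-\eta)\|y\|^{p-2}\|v\|^2 .$$

*Proof* By homogeneity, assume $y\in\mathbb S$. The measure $\mu$ gives positive mass to every neighborhood of $2$. By (2.4), for fixed $(y,\nu)$ the assertion with $\eta/2$ in place of $\eta$ therefore fails with probability at most $e^{-cn^2}$. So w.h.p. it holds on a $\delta$-net of pairs $(y,\nu)$ of cardinality $e^{O(n)}$. For small fixed $\delta$, (2.3) extends it to all pairs, with the subspace of a nearest net point. $\square$

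**Lemma 3.3** *Let $\eta>0$. W.h.p. the following holds. For all $x\in\mathbb R^n$ and $t>0$ with $\|x\|^2+t^2=1$, all $\zeta_1,\dots,\zeta_k\in\mathbb R^n$ and all unit $\nu\in\mathbb R^k_+$, there is $w$ orthogonal to $x,\zeta_1,\dots,\zeta_k$ such that $\|w\|=t$ and*
$$Z_i(x+w)\ge Z_i(x)+M(\|x\|,t)\nu_i-\eta,\qquad i=1,\dots,k. \tag{3.4}$$

*Proof* It suffices to find, for every orthonormal frame $U=(u_0,\dots,u_k)$ and all admissible $(a,t,\nu)$, a vector $w\perp U$ of length $t$ satisfying (3.4) at $x=au_0$.

First fix these data and an integer $K$, and condition on $(Z(x),DZ(x))$. Choose a subspace $V\subset U^\perp\cap\ker DZ(x)$ of dimension $n-2k-1$. For $w\in V$ we have $Z(x+w)-Z(x)=R_x(w)$. Write $R=R_x$ and define
$$Y=\max_{(v_1,\dots,v_K)}\ \frac1K\sum_{j=1}^K\min_{i}\big(R_i(tv_j)-M(a,t)\nu_i\big),$$
where the maximum is over unit vectors of $V$ with $|\langle v_j,v_l\rangle|\le1/K$ for $j\ne l$. By independence and rotation invariance, the law of $Y$ depends neither on $U$ nor on the conditioning.

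Apply Lemma 2.1(b) to $\langle\nu,R(t\,\cdot)\rangle$ on $V$, noting that $\dim V/n\to1$. The resulting points can be chosen independently of $R^\perp=R-\langle\nu,R\rangle\nu$. At these points each component of $R^\perp$ has variance at most $1/n$. Since $\nu\ge0$, we get $\operatorname{med}Y\ge-\eta/4$ for large $n$.

As $a^2+t^2=1$, we have $|\xi_{a,t}(q)|\le q^2$ on $[-1,1]$. Thus every sum $K^{-1}\sum_jR_{i(j)}(tv_j)$ over an admissible tuple has variance at most $2/(Kn)$. By (2.2),
$$\mathbb P(Y<-\eta/2)\le2e^{-\eta^2Kn/64}. \tag{3.5}$$
If $Y\ge-\eta/2$, then some $w=tv_j$ satisfies (3.4) with $\eta/2$.

Now take a finite $\delta$-net of triples $(a,t,\nu)$ with $t>0$, independent of $n$. Take also a $\delta$-net of frames, in the norm $\max_j\|u_j\|$, with at most $(3/\delta)^{(k+1)n}$ elements. Choose $K$ so that $\eta^2K/64>(k+1)\log(3/\delta)$. By (3.5), w.h.p. all net data admit a suitable vector.

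Given arbitrary data, let $t'v'$ be the vector for the nearest net data, where $\|v'\|=1$. Then $|\langle v',u_j\rangle|\le\delta$ for all $j$, so there is a unit $v\perp U$ with $\|v-v'\|\le2\sqrt{k+1}\,\delta$. By (2.3) and the continuity of $M$, the vector $w=tv$ satisfies (3.4), provided $\delta$ was chosen small in terms of $\eta$, $p$ and $k$. $\square$

**Lemma 3.4** *Let $\beta>0$ and $\eta>0$. W.h.p., for all convex $h$, all $x\in\mathbb R^n$ and all $t>0$ such that*
$$\rho_h(x)\le\Psi(\|x\|,t)-\eta(\|x\|^2+t^2)^{p/2},$$
*there is $w\perp x$ with $\|w\|=t$ and $x+w\in S_h$.*

*Proof* By (2.1), assume $\|x\|^2+t^2=1$. Write $M$ and $\Delta$ for the values at $(\|x\|,t)$, and define $c\in\mathbb R^k_+$ by
$$c_i=[f_i(x)]_++b_i\Delta+\eta/\sqrt k .$$
Then $0<\|c\|\le\rho_h(x)+\beta\Delta+\eta\le M$. Apply Lemma 3.3 with tolerance $\eta/\sqrt k$, with $\nu=c/\|c\|$ and with subgradients $\zeta_i\in\partial h_i(x)$. Since $w\perp\zeta_i$, convexity gives $h_i(x+w)\ge h_i(x)$. Hence
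$$f_i(x+w)\le f_i(x)+b_i\Delta-M\nu_i+\eta/\sqrt k\le c_i-M\nu_i\le0 .\qquad\square$$

We can now prove the global error bound.

**Theorem 3.1** *Let $0<\beta<\beta_c$ and $\varepsilon\in(0,1)$. W.h.p., for every convex $h:\mathbb R^n\to\mathbb R^k$, the set $S_h$ is nonempty and*
$$(1-\varepsilon)\,\Psi\big(\|x\|,d(x,S_h)\big)\le\rho_h(x),\qquad\forall x\in\mathbb R^n. \tag{3.6}$$

*Proof* We show that w.h.p., for all $h$, $x$ and $t>0$,
$$\rho_h(x)<(1-\varepsilon)\Psi(\|x\|,t)\quad\Longrightarrow\quad\|y-x\|\le t\ \text{ for some }y\in S_h. \tag{3.7}$$
This suffices. Letting $t\to\infty$ shows that $S_h\ne\emptyset$, and letting $t\uparrow d(x,S_h)$ gives (3.6).

By (2.1), assume $\|x\|^2+t^2=1$. Put $\tau=(1-\varepsilon/2)\tau_*$ and $\eta=\varepsilon\tau_*/4$. By Lemma 3.1, $\Psi(\sqrt{1-t^2},t)/t^2\to\tau_*$ as $t\to0$. So we can choose $\delta\in(0,1/2)$ such that
$$(1-\varepsilon)\Psi(\sqrt{1-t^2},t)\le\tau t^2\quad(0<t\le\delta),\qquad(\tau_*-\eta)(1-2\delta)^{p-2}>\tau .$$

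If $t\ge\delta$, then $\Psi(\|x\|,t)\ge(\beta_c-\beta)\delta^p$. In this case (3.7) follows from Lemma 3.4 with tolerance $\varepsilon(\beta_c-\beta)\delta^p$.

Let $t<\delta$, and assume the left side of (3.7). Let $y$ minimize the continuous coercive function $\rho_h+\tau\|\cdot-x\|^2$. Comparison with $x$ gives $\|y-x\|\le t$, and hence $\|y\|\ge1-2\delta$. We claim that $y\in S_h$.

Suppose not, and put $\nu=[f(y)]_+/\rho_h(y)$. Choose $\zeta_i\in\partial h_i(y)$. The subspace in Lemma 3.2 contains a unit vector $v$ orthogonal to the $2k+1$ vectors $y$, $\zeta_i$, $\nabla Z_i(y)$. We choose its sign so that $\langle v,y-x\rangle\le0$. As $s\downarrow0$,
$$f_i(y+sv)\le f_i(y)+s^2\Big(\frac p2b_i\|y\|^{p-2}-\frac12\nabla^2Z_i(y)[v,v]\Big)+o(s^2).$$
The function $z\mapsto\|[z]_+\|$ is nondecreasing in each variable and has gradient $\nu$ at $f(y)$. Since $\langle\nu,b\rangle\le\beta$ and $\tau_*=\sigma-p\beta/2$, we obtain
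$$\rho_h(y+sv)\le\rho_h(y)-(\tau_*-\eta)\|y\|^{p-2}s^2+o(s^2).$$
The penalty term increases by at most $\tau s^2$. By the choice of $\delta$, this contradicts the minimality of $y$. $\square$

**Corollary 3.1** *Let $0<\beta<\beta_c$ and $\varepsilon\in(0,1)$. W.h.p., for all convex $h$ and all $x\notin S_h$, with $d=d(x,S_h)$,*
$$(1-\varepsilon)\max\Big\{\tau_*\|x\|^{p-2}d^2,\ \ (\beta_c-\beta)d^p,\ \ c_p\,d^{10}(\|x\|^2+d^2)^{(p-10)/2}\Big\}\le\rho_h(x).$$

*Proof* Combine (3.6), (2.5) and (3.2) with $\Delta(a,t)\ge\max\{\frac p2a^{p-2}t^2,\ t^p\}$. $\square$

The following example shows that the perturbation cannot be omitted.

**Example 3.1** Let $p=3$, $k=1$ and $b=1$. For small $\delta>0$, the function $h(x)=\|x\|^3-\delta e^{-1/\|x\|^2}$, with $h(0)=0$, is convex. The difference $\|x\|^3-h(x)$ has no local error bound of any order at its only feasible point $0$. Here $\beta_c>1.632$ and $\tau_*=\sqrt6-3/2>0.949$. By Corollary 3.1, w.h.p. the perturbed function satisfies
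$$\max\big\{0.94\,\|x\|\,d(x,S_h)^2,\ 0.63\,d(x,S_h)^3\big\}\le\big[\|x\|^3-h(x)-Z(x)\big]_+,\qquad\forall x\in\mathbb R^n .$$

We turn to optimality. The next lemma finds points around which a Gaussian form grows no faster than Lemma 3.3 guarantees.

**Lemma 3.5** *Let $H$ have the law of $Z_1$, and let $|z|<\beta_0$, $T>0$ and $\eta>0$. W.h.p. there is $x\in\mathbb S$ such that $|H(x)-z|\le\eta$ and*
$$H(x+w)\le z+M(1,\|w\|)+\eta\qquad\text{for all }w\perp x\text{ with }\|w\|\le T .$$

*Proof* We must show that
$$\Phi=\min_{x\in\mathbb S}\max\Big\{|H(x)-z|,\ \max_{w\perp x,\ \|w\|\le T}\big(H(x+w)-z-M(1,\|w\|)\big)\Big\}$$
tends to zero in probability. Since $\Phi$ is $1$-Lipschitz in $z$, we may assume $z\ne0$. As a function of the Gaussian coefficients, $\Phi$ is Lipschitz with constant $(1+T^2)^{p/2}/\sqrt n$. It is therefore enough to prove that, for every $\varepsilon>0$,
$$\mathbb P(\Phi\le2\varepsilon)\ge e^{-o(n)}. \tag{3.8}$$
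Indeed, (2.2) and (3.8) force $\limsup\operatorname{med}\Phi\le2\varepsilon$, and a second application of (2.2) gives the claim.

Let $R_x$ be the remainder of $H$, and let $B_x$ be the event that
$$\max_{w\perp x,\ \|w\|\le T}\big(R_x(w)-M(1,\|w\|)\big)>\varepsilon .$$
For fixed $x$ this maximum tends to zero in probability. This follows from Lemma 2.1(a) on a finite grid of radii, together with (2.3) and the continuity of $M$. By (2.2), $\mathbb P(B_x)\le e^{-cn}$ for some $c>0$ and all large $n$.

Next we claim that, uniformly for $u$ in compact sets,
$$\mathbb E\det(X-u\,\mathrm{Id})^2\le e^{2n\Lambda(u)+o(n)}. \tag{3.9}$$
Put $\ell_\delta(y)=\log\max\{|y|,\delta\}$ and $F=\operatorname{tr}\ell_\delta(X-u\,\mathrm{Id})$. Then $F$ is $\sqrt2/\delta$-Lipschitz in the standard Gaussian variables defining $X$. By (2.2), the left side of (3.9) is at most $\exp(2\mathbb EF+4/\delta^2)$. By Wigner's theorem, $\mathbb EF/n\to\int\ell_\delta(y-u)\,d\mu(y)$ locally uniformly in $u$. As $\mu$ has bounded density, this integral tends uniformly to $\Lambda(u)$ when $\delta\to0$. This proves (3.9).

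Let $I=(-\infty,z)$ if $z<0$, and $I=(z,\infty)$ if $z>0$. By Lemma 2.2, the symmetry $H\mapsto-H$ and the Paley–Zygmund inequality,
$$\mathbb EN(I)=e^{n\Theta(z)+o(n)},\qquad\mathbb P\big(N(I)\ge\tfrac12\mathbb EN(I)\big)\ge e^{-o(n)}. \tag{3.10}$$

Call a critical point $x$ with value in $I$ bad if $|H(x)-z|>\varepsilon$ or $B_x$ occurs. By Lemma 2.2, the expected number of points of the first kind is $e^{n\Theta(|z|+\varepsilon)+o(n)}$, and $\Theta(|z|+\varepsilon)<\Theta(z)$. By (2.7), the Cauchy–Schwarz inequality and (3.9), the expected number of the remaining bad points is at most $e^{n\Theta(z)-cn/2+o(n)}$.

By Markov's inequality, the probability of having at least $\frac12\mathbb EN(I)$ bad points is exponentially small. By (3.10), with probability at least $e^{-o(n)}$ some critical point $x$ with value in $I$ is not bad. At such a point $H(x+w)=H(x)+R_x(w)$ for $w\perp x$, and hence $\Phi\le2\varepsilon$. This proves (3.8). $\square$

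From now on let $h=0$, and write $S=S_0$ and $\rho=\rho_0$. Then $S$ is a closed cone. By (2.6), $S=\{0\}$ w.h.p. if $\beta>\beta_0$. For $0<r<1$ define
$$\omega_n(r)=\inf\{\rho(x)\mid x\in\mathbb S,\ d(x,S)\ge r\},\qquad W(r)=\max_{0\le t\le r/\sqrt{1-r^2}}\Psi(1,t),$$
where $\inf\emptyset=+\infty$. The function $\omega_n$ describes the best error bound on $\mathbb S$ among all nondecreasing functions of the distance.

**Theorem 3.2** *Let $h=0$, $0<\beta<\beta_0$ and $0<r<1$. If $W(r)<\beta+\beta_0$, then*
$$\omega_n(r)\to W(r)\quad\text{in probability}.$$
*If $W(r)>\beta+\beta_0$, then w.h.p. $d(x,S)<r$ for all $x\in\mathbb S$. In particular, $S\ne\{0\}$ w.h.p.*

*Proof* Put $T=r/\sqrt{1-r^2}$ and let $\eta>0$. Choose $t\in(0,T)$ with $\Psi(1,t)\ge W(r)-\eta$. By Lemma 3.4, w.h.p. every $x\in\mathbb S$ with $\rho(x)\le W(r)-2\eta$ admits $w\perp x$ with $\|w\|=t$ and $x+w\in S$. Since $S$ is a cone,
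$$d(x,S)\le\Big\|x-\frac{x+w}{1+t^2}\Big\|=\frac t{\sqrt{1+t^2}}<r .$$
Thus $\omega_n(r)\ge W(r)-2\eta$ w.h.p.

By (2.6), w.h.p. $\rho\le\beta+\beta_0+\eta$ on $\mathbb S$. This proves the second assertion. That assertion applies for $r$ close to $1$, because $\Psi(1,t)/t^p\to\beta_0-\beta>0$ as $t\to\infty$. Hence $S\ne\{0\}$ w.h.p.

Now suppose $W(r)<\beta+\beta_0$. For small $\eta$, the number $z=\beta-W(r)-2\eta$ lies in $(-\beta_0,\beta_0)$. Put $\nu=b/\beta$ and $H=Z_\nu$. Let $x$ be given by Lemma 3.5, chosen as a measurable function of $H$. For $w\perp x$ with $t=\|w\|\le T$,
$$H(x+w)\le\beta-W(r)-\eta+\Psi(1,t)+\beta\Delta(1,t)\le\beta\|x+w\|^p-\eta .$$
Every $y\in S$ satisfies $H(y)\ge\beta\|y\|^p$, so $x+w\notin S$. Every point at distance less than $r$ from $x$ is a positive multiple of such an $x+w$. Therefore $d(x,S)\ge r$.

Since $Z-H\nu$ is independent of $H$, the vector $Z(x)-H(x)\nu$ tends to zero in probability. Hence w.h.p.
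$$\omega_n(r)\le\rho(x)\le|\beta-H(x)|+\|Z(x)-H(x)\nu\|\le W(r)+4\eta .\qquad\square$$

For $\lambda>0$, let
$$\tau_n(\beta,\lambda)=\inf_{x\in\mathbb S\setminus S}\frac{\rho(x)}{d(x,S)^\lambda}$$
be the best constant in (1.1) on $\mathbb S$. We suppress its dependence on the direction of $b$. Put
$$\tau(\beta,\lambda)=\inf\big\{W(r)/r^\lambda\ \big|\ 0<r<1,\ W(r)<\beta+\beta_0\big\}.$$

**Theorem 3.3** *Let $h=0$ and $0<\beta<\beta_0$. If $\beta\ne\beta_c$, then $\tau_n(\beta,\lambda)\to\tau(\beta,\lambda)$ in probability for every $\lambda>0$. Moreover:*

(i) *If $\beta<\beta_c$, then $\tau(\beta,\lambda)>0$ if and only if $\lambda\ge2$, and $\tau(\beta,2)=\frac p2(\beta_c-\beta)$.*

(ii) *If $\lambda\ge10$, then $\tau(\beta,\lambda)\ge2^{-p-2}\kappa$ for all $\beta<\beta_c$. If $2\le\lambda<10$, then $\tau(\beta,\lambda)$ lies between two positive constant multiples of $(\beta_c-\beta)^{(10-\lambda)/8}$ as $\beta\uparrow\beta_c$.*

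(iii) *If $\beta=\beta_c$, then $W(r)=\kappa r^{10}(1+O(r^2))$ as $r\to0$, and $\tau_n(\beta_c,\lambda)\to0$ in probability for $\lambda<10$.*

(iv) *If $\beta>\beta_c$, then $\tau(\beta,\lambda)=0$ for every $\lambda$. More precisely, the zero set of $W$ is an interval $(0,r_\beta]$ with $0<r_\beta<1$, we have $\omega_n(r_\beta)\to0$ in probability, and*
$$r_\beta\sim\Big(\frac{p(\beta-\beta_c)}{2\kappa}\Big)^{1/8}\qquad(\beta\downarrow\beta_c).$$

*Proof* We have $\tau_n(\beta,\lambda)\le\omega_n(r)/r^\lambda$. By Theorem 3.2, for every $\beta\in(0,\beta_0)$ and $\varepsilon>0$, w.h.p.
$$\tau_n(\beta,\lambda)\le\tau(\beta,\lambda)+\varepsilon. \tag{3.11}$$

Let $\beta<\beta_c$. By Lemma 3.1, $W(r)=\Psi(1,r/\sqrt{1-r^2})$, and this function increases continuously and strictly from $0$ to $\infty$. Define $r_*$ by $W(r_*)=\beta+\beta_0$, and fix $r'\in(r_*,1)$ and $\varepsilon\in(0,1)$. By Theorem 3.2, w.h.p. $d(x,S)<r'$ on $\mathbb S$. We claim that w.h.p.
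$$(1-\varepsilon)W(d(x,S))\le\rho(x),\qquad\forall x\in\mathbb S\setminus S. \tag{3.12}$$
Since $\Psi(1,r)/W(r)\to1$ as $r\to0$, Theorem 3.1 with $\varepsilon/2$ gives (3.12) whenever $d(x,S)\le\delta$, for some fixed $\delta>0$. For distances in $[\delta,r']$, apply Theorem 3.2 on a sufficiently fine finite grid avoiding $r_*$, and use the monotonicity of $\omega_n$ and the continuity of $W$. This proves (3.12). Letting $r'\downarrow r_*$ and $\varepsilon\downarrow0$, and using (3.11), we obtain $\tau_n(\beta,\lambda)\to\tau(\beta,\lambda)$.

By (3.3) and (3.1), there is $C=C(p)$ such that, for all $\beta\le\beta_c$,
$$W(r)\ge\tau_*r^2+2^{-p-2}\kappa r^{10}\quad(r<1),\qquad W(r)\le C(\tau_*r^2+r^{10})\quad(r\le\tfrac12). \tag{3.13}$$
Also $W(r)/r^2\to\tau_*$ as $r\to0$. These facts give (i) and the first part of (ii).

For $2\le\lambda<10$ put $\theta=(10-\lambda)/8$. The first inequality in (3.13) gives
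$$W(r)\ge\tau_*^\theta\,(2^{-p-2}\kappa)^{1-\theta}\,r^\lambda .$$
The second, at $r=\tau_*^{1/8}$, gives $\tau(\beta,\lambda)\le2C\tau_*^\theta$ for $\beta$ close to $\beta_c$. This completes (ii).

If $\beta=\beta_c$, then $\Psi=\Gamma$, and (iii) follows from (3.1) and (3.11).

Finally, let $\beta>\beta_c$. The ratio $\Gamma(1,t)/\Delta(1,t)$ is continuous and positive for $t>0$. It is asymptotic to $2\kappa t^8/p$ as $t\to0$, and it tends to $\beta_0-\beta_c$ as $t\to\infty$. Hence
$$t_\beta=\inf\{t>0\mid\Gamma(1,t)>(\beta-\beta_c)\Delta(1,t)\}$$
is positive and finite, and $t_\beta^8\sim p(\beta-\beta_c)/(2\kappa)$ as $\beta\downarrow\beta_c$. By (2.5), $W(r)=0$ exactly when $r\le r_\beta=t_\beta/\sqrt{1+t_\beta^2}$. Theorem 3.2 and (3.11) now give (iv) and the convergence $\tau_n(\beta,\lambda)\to0$. $\square$

**Remark 3.1** By homogeneity, $\tau_n(\beta,p)$ is the best constant in the global bound $\tau\,d(x,S)^p\le\rho(x)$ on $\mathbb R^n$. This is the type of bound obtained in [5, Theorem 3.3]. By Theorem 3.3, its limit tends to zero as $\beta\uparrow\beta_c$ when $3\le p\le9$, and jumps to zero across $\beta_c$ when $p\ge10$.

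**Remark 3.2** For each fixed $n$ we have $\tau_n(\beta,1)>0$ almost surely. Indeed, by parametric transversality the active gradients are almost surely linearly independent at every point of $S\cap\mathbb S$, and Robinson's theorem [20] and compactness then apply. The orders $2$ and $10$ appear only when the constant must be independent of $n$.

## 4 Conclusion

For the Gaussian model (1.2) with $\|b\|<\beta_c$, a dimension-free global error bound holds with high probability, uniformly over all convex $h$. The case $h=0$ shows that the threshold $\beta_c$, the order $2$, its constant, and the critical order $10$ cannot be improved. Thus higher orders are needed in high dimension even for systems that satisfy a constraint qualification at every nonzero feasible point.

We have not determined the limit of $\tau_n(\beta_c,\lambda)$ for $\lambda\ge10$, which depends on distances that shrink with $n$. Non-Gaussian perturbations and additional set constraints are also left open.
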